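# Pooling, Filter Size and the Adversarial Distance of Random Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Palma, Kiani and Lloyd proved that changing the label of a random deep neural network of infinite width requires a perturbation of relative size at least about $1/\sqrt{nw}$ in every $\ell^p$ norm. Here $n$ is the dimension of the input and $w$ is the number of pixels in a pooling window. We determine the true size, up to logarithmic factors, for ReLU networks of fixed depth with one pooling layer, allowing both the window and the filters to be as large as the image. For $p\ge2$ it is $\sqrt{w/n}$, whatever the filters. For $p=1$ it is $\sqrt{\max(1,w/k)/n}$, where $k$ is the number of pixels in the largest filter. Hence no single scaling holds across architectures or across norms. The main tool is a bound on the Gaussian width of deep convolutional features that is uniform in the filter size.

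## 1 Introduction

A very small perturbation of an image can change the label that a deep neural network assigns to it [2]. Networks with random weights isolate the part of this phenomenon that is due to the architecture.

For random networks of infinite width, De Palma, Kiani and Lloyd [1] proved that the relative $\ell^p$ distance of an input from the classification boundary is at least $\tilde\Omega(1/\sqrt{nw})$, where the tilde hides logarithms. This guarantee is the same for every $p$, ignores the filters, and deteriorates with pooling. It is sharp for the standard architectures in which $w$ is bounded, and $1/\sqrt n$ is proposed there as the universal scaling.

Many architectures pool over the whole image, and some also have very large filters [3]. In this paper we ask what the distance is when the window size $w$ and the filter size $k$ are both arbitrary, and whether all the norms still agree. The answer, proved in Section 3 up to logarithmic factors, is the following.

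| Norm | Guarantee of [1] | True relative distance |
|---|---|---|
| $\ell^p$, $2\le p\le\infty$ | $1/\sqrt{nw}$ | $\sqrt{w/n}$ |
| $\ell^1$ | $1/\sqrt{nw}$ | $\sqrt{\max(1,w/k)/n}$ |
| $\ell^p$, $1\le p\le 2$, global pooling | $1/n$ | $k^{1/2-1/p}$ |

The lower bounds hold with high probability. The matching attacks succeed with probability bounded away from zero, and with probability close to one when $k,w\ll n$.

For example, take global pooling and filters as large as the image. In $\ell^2$ or $\ell^\infty$, the adversary must change a fraction $1/\mathrm{polylog}(n)$ of the input. In $\ell^1$, a fraction $1/\sqrt n$ suffices with constant probability.

The difficult statement is that the filters do not matter for $p\ge2$. A Lipschitz bound on the feature map loses a factor $\sqrt w$, and letting the adversary optimize each patch separately loses a factor $\sqrt k$. In the example, both arguments give only $1/\sqrt n$. Linearization at the input is not valid there either (Remark 2). We instead show that the output of a large filter has a short description that suffices for all the later layers, and use this to remove the filters one at a time.

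### 1.1 Related Works

Adversarial examples at relative distance about $1/\sqrt n$ are known to exist for random fully connected networks [4, 5, 6]. Results of this kind have been proved for random convolutional networks without pooling [7, 8]. The general upper bounds from concentration of measure [9] require both labels to have non-negligible probability under the input distribution, so they do not conflict with our results.

The closest earlier work is by Simon-Gabriel et al. [10]. Assuming that the ReLU gates are independent of the weights, they show that average pooling divides the gradient by $\sqrt w$. To first order, this predicts the distance $\sqrt{w/n}$ in every norm. For $p\ge2$ we prove that the actual distance agrees with this prediction up to logarithms, which cannot be removed. For $p=1$ we show that the prediction is too large by a factor $\sqrt{\min(k,w)}$.

We use the Gaussian process limit of [11, 12] and the description of convolutional kernels by feature maps in [13]. Covering circulant matrices in operator norm through their Fourier coefficients is the approach of [14]. Dimension-free bounds, up to logarithms, for the related problem of structured Gaussian tensors are in [15]. The entropy argument in Lemma 4 adapts the mistake bound for learning quantum states of [16]. Sinusoidal perturbations were proposed as an attack in [17].

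## 2 Setup

We consider the random ReLU networks of [1, Section 2]. The input has $n_0$ channels and pixels in $I=\mathbb Z_h^D$, so that $n=n_0|I|\ge2$. The network consists of convolutional layers, skipped connections and pooling, followed by flattening and fully connected layers. Each filter is a centered cube of any side that fits in the image, and the pooling windows are equal cubes that tile the image. As in [1], the layer before a pooling layer is an activation followed by a convolution.

Each weight has variance equal to a fixed positive constant divided by the fan-in. The bias variances are bounded and may vanish. We average over each window, while [1] sums. By homogeneity, this only rescales the output and the later biases.

We fix $D$, $n_0$, the number of layers, and a number $\mu>0$. The input $x_0\in[0,1]^n$ is any image whose entries have mean at least $\mu$. The letters $c,C$ denote positive constants that depend only on these fixed data. We write $a\lesssim b$ for $a\le C(\ln n)^C\,b$.

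An *image* is a family $X=(X_\alpha)_{\alpha\in I}$ of vectors in a Hilbert space, with $\|X\|^2=\sum_\alpha\|X_\alpha\|^2$. We also regard it as the operator $z\mapsto Xz=\sum_\alpha z_\alpha X_\alpha$. This defines $\|X\|_{\rm op}$ and the product $XA$ with a matrix $A$ whose rows are indexed by $I$.

In the limit of infinite width, the output of the network is the continuous Gaussian process $\phi(x)=G\cdot\Phi(x)$, where $G$ is a standard Gaussian vector (an isonormal process). The kernel recursions of [1, Appendix B] say that the feature map $\Phi$ is composed of the following operations and of multiplications by fixed positive constants.

- **Convolution** with the filter $P$ is the isometry $(\mathcal C_PX)_\alpha=|P|^{-1/2}(X_{\alpha+\gamma})_{\gamma\in P}$.
- **Activation** applies to each pixel the map $\varphi(u)=\|u\|\bigoplus_{j\ge0}\sqrt{a_j}\,(u/\|u\|)^{\otimes j}$, with $\varphi(0)=0$, where
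$$\Psi(t)=\sum_j a_jt^j=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
All the $a_j$ are nonnegative, with $a_0=1/\pi$, $a_1=1/2$ and $a_2=1/(2\pi)$. Since $\Psi'(\cos\theta)=1-\theta/\pi$, the function $\Psi$ is convex on $[-1,1]$. The map $\varphi$ preserves norms and is 1-Lipschitz.
- **Biases and skipped connections** are pixelwise direct sums with a constant image or with an earlier image.
- **Pooling** averages over each window $Q$.
- **Flattening** takes the direct sum of the pixels, divided by the square root of their number.

Except in Corollary 1, the network has one pooling layer, with windows of $w$ pixels. Let $X(x)$ be the output of the last activation before the pooling. Let $P$ be the largest filter used to compute $X$, and let $k=|P|$. Let $P_*$ be the filter between $X$ and the pooling. We put
$$A_{\alpha,(Q,\gamma)}=\frac{\mathbf 1[\alpha\in Q+\gamma]}{\sqrt{|P_*|}}\quad(\gamma\in P_*),\qquad Y(x)=\frac{X(x)A}{\sqrt{nw}}.\tag{1}$$
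The rows of $A$ have unit norm, and $\|A\|_{\rm op}\le\sqrt w$.

The object of this paper is the relative adversarial distance
$$\Delta_p=n^{-1/p}\inf\{\|x-x_0\|_p:\ \phi(x)\,\phi(x_0)\le0\}.$$
It is nondecreasing in $p$. The normalization $n^{1/p}$ is within a factor $\mu$ of $\|x_0\|_p$.

## 3 Theoretical Results

For $1\le p\le\infty$ let
$$\epsilon_p=\frac1{\sqrt n}\max\left\{1,\ \sqrt w\;k^{-(1/p-1/2)_+}\right\}.$$

**Theorem 1 (robustness guarantee).** *For any $1\le p\le\infty$ and any $n^{-2}\le\epsilon\le1$,*
$$\mathbb P(\Delta_p\le\epsilon)\le C(\ln n)^C\,\epsilon/\epsilon_p .$$

**Theorem 2 (matching attacks).**

1. *If $p=1$, or $p\ge2$, or the pooling is global, then $\mathbb P(\Delta_p\le C\epsilon_p)\ge c$.*
2. *For $p\ge2$ and $t>0$, we have $\mathbb P(\Delta_p>t\epsilon_p)\le C\,(t^{-2}+w/n)$.*
3. *We have $\mathbb P(\Delta_1>C\epsilon_1)\le C\,(\max(k,w)/n)^c$.*

We prove Theorem 1 in Section 3.1 and Theorem 2 in Appendix A.

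**Remark 1 (why $\ell^1$ is different).** The $\ell^1$ attack changes a single coordinate. A spike of height $s$ gives $k$ patches of norm about $s/\sqrt k$. After the activation, their constant components add up inside a window, which amplifies the spike by $\sqrt{\min(k,w)}$. As in the guarantee of [1], the perturbed input is not required to stay in $[0,1]^n$.

**Remark 2 (logarithms are necessary).** Take $n_0=1$, $h$ odd, zero biases, global pooling, a first filter equal to $I$, and $x_0=\mathbf 1$. By translation invariance the gradient at $x_0$ is constant, and by homogeneity $\nabla\phi(x_0)\cdot x_0=\phi(x_0)$. So the first-order estimate $|\phi|/\|\nabla\phi\|_1$ of $\Delta_\infty$ equals 1. We show in Appendix A that adding a sinusoid gives
$$\mathbb P\left(\Delta_\infty>t(\ln n)^{-1/4}\right)\le4e^{-ct^4}\qquad\text{for }0<t\le(\ln n)^{1/4}.$$

Theorem 1 rests on a property of the layers that precede the pooling. For a set $T$ in a Hilbert space, let $\mathcal W(T)=\mathbb E\sup_{t\in T}G\cdot t$ be its Gaussian width. Let $\mathcal B_r$ be the $\ell^2$ ball with center $x_0$ and radius $r$.

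A *stem* is a $C$-Lipschitz map $X^0$ from $\mathbb R^n$ to images on a torus $I$ with $|I|\le n$, with the following two properties.

- The input coordinates are divided into groups indexed by $I$, and $X^0_\alpha$ depends only on the groups within distance $C$ of $\alpha$.
- For each fixed $\kappa$, we have $\mathcal W(X^0_\alpha(\mathcal B_r))\lesssim r$ for all $\alpha$ and all $n^{-\kappa}\le r\le n^\kappa$.

The input itself is a stem, and other stems are needed only for Corollary 1. A *local network* is computed from a stem and from arbitrary constant images by a bounded number of convolutions, activations, direct sums and multiplications by bounded scalars. Its filters are cubes of any size.

**Theorem 3 (Gaussian width of convolutional features).** *Fix $\kappa\ge1$. Let $X$ be a local network in which $X^0(x_0)$ and the constant images have norm at most $n^\kappa$. For any real matrix $A$ with rows indexed by $I$ and any $n^{-\kappa}\le r\le n^\kappa$,*
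$$\mathcal W\big(\{X(x)A:\ x\in\mathcal B_r\}\big)\lesssim r\,\|A\|_F.\tag{2}$$
*The constants may depend on $\kappa$, but not on the filters.*

The Lipschitz property alone would give $Cr\sqrt n\,\|A\|_{\rm op}$. We prove Theorem 3 in Appendix B and the following corollary in Appendix C.

**Corollary 1 (several pooling layers).** *Let the network have several pooling layers, and let $w$ be the product of their window sizes. Assume that each window, except possibly the last, has at least $c$ times as many pixels as every filter used since the previous pooling layer. Then Theorem 1 and parts 1 and 2 of Theorem 2 hold for $p\ge2$, with $\epsilon_p=\sqrt{w/n}$.*

The assumption always holds when the filters are bounded.

### 3.1 Proof of Theorem 1

Let $N(T,\sigma)$ be the number of balls of radius $\sigma$ needed to cover $T$. We use three standard facts [18].

- *Sudakov–Fernique.* If $f$ is $\lambda$-Lipschitz, then $\mathcal W(f(T))\le\lambda\,\mathcal W(T)$.
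- *Sudakov and Dudley.* For any $\sigma>0$, $\ c\,\sigma\sqrt{\ln N(T,\sigma)}\le\mathcal W(T)\le C\int_0^\infty\sqrt{\ln N(T,s)}\,ds$.
- *Gaussian concentration.* If all the elements of $T$ have norm at most $R$, then $\sup_{t\in T} G\cdot t$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2R^2}$.

The next two lemmas are proved in Appendix D.

**Lemma 1.**

*(a) We have $\|\Phi(0)\|\le C$, $\|\Phi(x)\|\ge c\|Y(x)\|$, and*
$$c\|Y(x)-Y(y)\|\le\|\Phi(x)-\Phi(y)\|\le C\|Y(x)-Y(y)\|\le C'\|x-y\|_2/\sqrt n .$$

*(b) We have $\Phi(x)=\mathcal Lx\oplus\Phi_2(x)$ with $\mathcal L$ linear. For a constant $b>0$, $\ \|\mathcal Le_i\|=b/\sqrt{nw}$ for all $i$, and $\mathcal Lx\cdot\mathcal L\mathbf 1=\frac{b^2}n\sum_ix_i$.*

*(c) For all $\alpha$, $\ \|X_\alpha(x)\|^2\ge\frac ck\sum_{\gamma\in P}\|x_{\alpha+\gamma}\|^2$.*

In particular, $b\mu\le\|\Phi(x_0)\|\le C$.

Consider a local network whose largest filter has side $q$ and $k=q^D$ pixels, with $q=1$ if it has no convolution. Let the constant $L$ bound both its number of operations and the range of its stem. Partition $I$ into *blocks* $B$, which are boxes with sides in $[q,2q)$. Let $B^+$ be the set of pixels within $\ell^\infty$ distance $2Lq$ of $B$.

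The output on $B$ depends only on the input groups in $B^+$. Moreover $|B^+|\le Ck$, and each pixel lies in at most $C$ of the sets $B^+$. We write $A_B$ for the matrix $A$ with the rows outside $B$ set to zero.

**Lemma 2.** *Suppose that (2) holds for all the matrices $A_B$ and all the radii in $[r/n,r]$. Then there is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\lesssim1$ such that, for all $\|v\|_2\le r$,*
$$G\cdot\big(X(x_0+v)-X(x_0)\big)A\le\Lambda\sum_B\|A_B\|_F\left(\big\|v|_{B^+}\big\|_2+\frac rn\right).$$

Since $\Delta_p\ge\Delta_2$ and $\epsilon_p=\epsilon_2$ for $p\ge2$, we may assume $p\le2$. Let $r=\epsilon n^{1/p}$, and let $W$ be the Gaussian width of $\{\Phi(x_0+v):\|v\|_p\le r\}$.

By Theorem 3, Lemma 2 applies to the matrix (1), for which $\|A_B\|_F\le C\sqrt k$. There are at most $n/k$ blocks, so Hölder's inequality gives
$$\sum_B\|v|_{B^+}\|_2\le\sum_B\|v|_{B^+}\|_p\le C(n/k)^{1-1/p}\,r .$$
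By Lemma 1(a) and Sudakov–Fernique,
$$W\lesssim\frac{\sqrt k\,(n/k)^{1-1/p}\,r}{\sqrt{nw}}=\epsilon\,\sqrt{n/w}\;k^{1/p-1/2}.$$
We also have $\|v\|_1\le\epsilon n$, and the unit $\ell^1$ ball has width at most $\sqrt{2\ln2n}$. So Lemma 1(a) gives $W\lesssim\epsilon\sqrt n$ as well. Together, the two bounds give $W\lesssim\epsilon/\epsilon_p$.

It remains to show that $\mathbb P(\Delta_p\le\epsilon)\le CW$, and we may assume that $W$ is smaller than a constant of our choice. Following [1], we condition on $\phi(x_0)$:
$$\phi(x)=\frac{\Phi(x)\cdot\Phi(x_0)}{\|\Phi(x_0)\|^2}\,\phi(x_0)+\psi(x),$$
where $\psi$ is independent of $\phi(x_0)$ and $\psi(x_0)=0$. Sudakov–Fernique gives $\mathbb E\sup|\psi|\le2W$ on the ball.

Comparison with the width of two points gives $\|\Phi(x)-\Phi(x_0)\|\le\sqrt{2\pi}\,W$ on the ball, so the coefficient of $\phi(x_0)$ is at least $1/2$. Hence $\Delta_p\le\epsilon$ implies $|\phi(x_0)|\le2\sup|\psi|$. The density of $\phi(x_0)$ is bounded by a constant, so this event has probability at most $CW$. ∎

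## 4 Discussion

For $p\ge2$, the dimension that governs the adversarial distance of a random network is the number $n/w$ of values left after pooling. The factor $\sqrt w$ that divides the guarantee of [1] multiplies the true distance, even when each neuron sees the whole image. In $\ell^1$, pooling helps only to the extent that the window exceeds the filters. Deriving all the $\ell^p$ guarantees from the $\ell^1$ guarantee therefore loses a factor $\sqrt{\min(k,w)}$.

The results concern infinite width and fixed depth, and the exponent of the logarithm grows with the depth. Two cases remain open. For $1<p<2$ and local pooling, we have no matching attack. For a large filter followed by a much smaller window and then by further pooling, the hypothesis of Corollary 1 fails.

## A Proof of Theorem 2

**Part 2.** By Lemma 1(b), $\phi(x)=g\cdot x+\phi_2(x)$, where the Gaussian vector $g$ is independent of $\phi_2$ and $\mathbb E\|g\|_1=c\sqrt{n/w}$. By Lemma 1(a), $\|\mathcal Ls\|\le C$ for every sign vector $s$, so $\|g\|_1$ has variance at most $C$.

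Let $\epsilon=t\sqrt{w/n}$ and $x_\pm=x_0\pm\epsilon\,\mathrm{sign}\,g$. Then
$$\phi(x_\pm)=\pm ct+\phi(x_0)\pm\epsilon\big(\|g\|_1-\mathbb E\|g\|_1\big)+\big(\phi_2(x_\pm)-\phi_2(x_0)\big).$$
The last three terms have second moments at most $C(1+\epsilon^2)$. For the last one, this follows by conditioning on $g$. By Chebyshev's inequality, $\phi(x_+)>0>\phi(x_-)$ except with probability $C(t^{-2}+w/n)$. On this event $\Delta_p\le\Delta_\infty\le\epsilon$.

**Part 1.** We first claim that if $v\le0$ entrywise and $\|\Phi(v)\|$ exceeds a large constant, then $x_0+v$ and $x_0$ have different labels with probability at least $c$.

By Lemma 1(b), the cosine between $\Phi(x_0)$ and $\mathcal L\mathbf 1$ is at least a constant $2c_1>0$. The cosine between $\Phi(x_0+v)$ and $\mathcal L\mathbf 1$ is at most $b/(\|\Phi(v)\|-C)\le c_1$. So the two feature vectors form an angle of at least $c_1$, and the signs differ with probability at least $c_1/\pi$. This proves the claim.

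For $p\ge2$, use part 2 if $w/n$ is smaller than a suitable constant. Otherwise $\epsilon_p\ge c$, and we take $v=-C\mathbf 1$.

For the other cases, the component of degree zero of $\varphi$ gives
$$\|Y(v)\|^2\ge\frac1{\pi nw\,|P_*|}\sum_{\gamma\in P_*}\sum_Q\Big(\sum_{\alpha\in Q+\gamma}\|X_\alpha(v)\|\Big)^2 .\tag{3}$$
Let $v$ have a single nonzero entry, equal to $-s$. By Lemma 1(c), $\|X_\alpha(v)\|\ge cs/\sqrt k$ on a cube of $k$ pixels. For each $\gamma$, this cube meets at most $C\max(1,k/w)$ of the sets $Q+\gamma$. By Cauchy–Schwarz,
$$\|Y(v)\|\ge cs\sqrt{\frac{\min(k,w)}{nw}}=\frac{cs}{n\epsilon_1}.\tag{4}$$
Taking $s=Cn\epsilon_1$ settles $p=1$.

For global pooling and $p\le2$, put an entry $-C\sqrt k$ at the center of each block. Then $\|X_\alpha(v)\|$ exceeds a large constant on a fraction at least $2^{-D}$ of the pixels, and (3) makes $\|\Phi(v)\|$ large. This perturbation has $n^{-1/p}\|v\|_p\le Ck^{1/2-1/p}\le C'\epsilon_p$.

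**Part 3.** Sudakov's inequality and concentration give the following fact.

(∗) If $M$ inputs have feature vectors of norm at most $C$ at mutual distances at least $\eta$, then $\phi$ takes both signs on them, except with probability $4e^{-c\eta^2\ln M}$.

Take $M\ge cn/\max(k,w)$ spikes $v_j$ of height $s=Cn\epsilon_1$, at pixels whose mutual distances exceed a large constant times $\max(k,w)^{1/D}$. The vectors $y_j=Y(x_0+v_j)-Y(x_0)$ involve disjoint sets of columns of $A$, so they are orthogonal. By (4) and Lemma 1(a), $\|y_j\|\ge1$.

The difference $X(x_0+v_j)-X(x_0)$ has norm at most $Cs$ and is supported on $Ck$ pixels. The corresponding rows of $A$ form a matrix of operator norm at most $C\sqrt{\min(k,w)}$. Hence $\|y_j\|\le C$, and (∗) applies with $\eta=c$. ∎

**Proof of Remark 2.** Let $\epsilon=t(\ln n)^{-1/4}$. Consider the $(n-1)/2$ inputs $x_\alpha=1+\epsilon\cos(\omega\cdot\alpha)$, one for each pair $\pm\omega$ of nonzero frequencies. All the patches $u_\alpha=(\mathcal C_Ix)_\alpha$ have squared norm $1+\epsilon^2/2$.

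Keep the component of degree two in the first activation, and the component of degree one in all the later ones. This exhibits a constant multiple of $\frac1n\sum_\alpha u_\alpha\otimes u_\alpha/\|u_\alpha\|$ as a direct summand of $\Phi(x)$. The circulant matrix $\frac1n\sum_\alpha u_\alpha\otimes u_\alpha$ has eigenvalue $\epsilon^2/4$ at $\pm\omega$, and zero at the other nonzero frequencies. So (∗) applies with $\eta=c\epsilon^2$. ∎

## B Proof of Theorem 3

For two pairs of vectors $u=(u_1,u_2)$ and $u'=(u_1',u_2')$, let
$$d_{\rm Bu}(u,u')=\min\left(\|\tilde u_1-\tilde u_1'\|^2+\|\tilde u_2-\tilde u_2'\|^2\right)^{1/2}.$$
The minimum is over all pairs $\tilde u,\tilde u'$ in a common Hilbert space that have the same Gram matrices as $u,u'$. This is the Bures metric between the Gram matrices [19].

Its square is subadditive under direct sums, and hence jointly convex in the Gram matrices. Applying $\varphi$ does not increase it, because $\varphi$ is 1-Lipschitz and the Gram matrix of the outputs depends only on that of the inputs.

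The activation is not uniformly Lipschitz for the operator norm, because the constant components of orthogonal pixels add up. Lemma 3 shows that it suffices to control the Bures distances of pairs of pixels as well. Lemma 4 shows that this control requires little information. Both are proved in Appendix D.

**Lemma 3.** *Let $U,U'$ be images on a set $E$ of pixels, with $\|U_\alpha\|\le R$ for all $\alpha$. Suppose that $d_{\rm Bu}((U_\alpha,U_\beta),(U'_\alpha,U'_\beta))\le\eta$ for all $\alpha,\beta\in E$. Then*
$$\|\varphi(U)-\varphi(U')\|_{\rm op}\le C\sqrt{\ln(2+R/\eta)}\,\left(\|U-U'\|_{\rm op}+\eta\sqrt{|E|}\right).$$

**Lemma 4.** *Let $T_1,\dots,T_M$ be affine 1-Lipschitz maps from $\mathbb R^d$ to pairs of vectors, and let $0<\sigma\le r$. The ball of radius $r$ in $\mathbb R^d$ has a partition into at most*
$$\exp\left(C\,\frac{r^2}{\sigma^2}\,\ln(2d)\,\ln\frac{2Mr}\sigma\right)$$
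*cells such that $d_{\rm Bu}(T_iv,T_iv')\le C\sigma$ for all $i$ whenever $v$ and $v'$ lie in the same cell.*

We prove Theorem 3 by induction on the number of convolutions, for all $\kappa$ simultaneously. By Lemma 2 and Cauchy–Schwarz over the blocks, it suffices to treat a matrix $A=A_B$ supported on one block, with $\|A\|_F=1$.

If there is no convolution, then $B$ is a single pixel $\alpha$, and $X_\alpha$ is a $C$-Lipschitz function of $X^0_\alpha$. The claim follows from the definition of a stem and Sudakov–Fernique.

Otherwise, choose a convolution with the largest filter $P$, and let $k=|P|$. Let $X'(x)$ be its input and $U(x)=\mathcal C_PX'(x)$ its output. The inductive hypothesis applies to $X'$. Let $E$ be the set of pixels within distance $Lq$ of $B$, and put
$$V(x)=\big(X'(x)-X'(x_0)\big)\big|_{B^+},\qquad\|V(x)\|\le Cr\quad\text{on }\mathcal B_r .$$
Fix $\sigma\in[r/n,r]$. Call a partition of $\mathcal B_r$ *small* if the logarithm of its number of cells is $\lesssim r^2/\sigma^2$.

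### B.1 Covering in Operator Norm

Each side of the box $B^+$ is either a full cycle or an interval, which we close into a cycle. This makes $B^+$ a finite abelian group, in which $\alpha+\gamma$ keeps its meaning for $\alpha\in E$ and $\gamma\in P$. Let $\hat V$ be the unitary Fourier transform of $V$ on this group.

For a set $\Omega$ of frequencies, the real and imaginary parts of $\hat V|_\Omega$ are obtained by multiplying $V$ by a matrix of Frobenius norm $\sqrt{|\Omega|}$. By the inductive hypothesis and Sudakov's inequality, the set $\{\hat V(x)|_\Omega:x\in\mathcal B_r\}$ has a net $\mathcal N_\Omega$ of radius $\sigma\sqrt{|\Omega|/2}$ with
$$\ln|\mathcal N_\Omega|\lesssim r^2/\sigma^2 .$$

We assign a record to each $x$. Start from $\Omega_0=\{\omega:\|\hat V(x)_\omega\|>\sigma\}$, which has at most $Cr^2/\sigma^2$ elements. In round $j$, record $\Omega_j$ and a point of $\mathcal N_{\Omega_j}$ nearest to $\hat V(x)|_{\Omega_j}$. Let $\Omega_{j+1}\subseteq\Omega_j$ be the set of frequencies at which this point has error larger than $\sigma$.

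Since $|\Omega_{j+1}|\le|\Omega_j|/2$, the procedure ends after $O(\ln n)$ rounds. The records therefore define a small partition. If $x$ and $x'$ have the same record, then $\|\hat V(x)_\omega-\hat V(x')_\omega\|\le2\sigma$ for every $\omega$.

For $z$ supported on $E$, we extend the sum over $\gamma\in P$ to the whole group and apply Parseval's identity:
$$\|(U(x)-U(x'))z\|^2=\frac1k\sum_{\gamma\in P}\Big\|\sum_\alpha z_\alpha\big(V(x)-V(x')\big)_{\alpha+\gamma}\Big\|^2\le\frac{|B^+|}k\,4\sigma^2\|z\|^2\le C\sigma^2\|z\|^2.\tag{5}$$

### B.2 Covering the Pairs of Pixels

For $\alpha,\beta\in E$, the pair $\sqrt{k/2}\,(U_\alpha,U_\beta)$ is an affine 1-Lipschitz function of $V$. Its Gram matrix is unchanged if we apply to all the pixels of $V$ a linear isometry that fixes the pixels of $X'(x_0)$.

For each $x$, choose such an isometry that moves the pixels of $V(x)$ into a fixed subspace of dimension at most $2n$. Lemma 4, with $d\le2n^2$ and $M\le n^2$, then gives a small partition on whose cells
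$$d_{\rm Bu}\big((U_\alpha(x),U_\beta(x)),(U_\alpha(x'),U_\beta(x'))\big)\le C\sigma/\sqrt k\qquad\text{for all }\alpha,\beta\in E.\tag{6}$$

### B.3 Removing the Largest Filter

Intersect the two partitions, and fix a representative $x'$ in each cell. Let $X^{x'}$ be the local network obtained from $X$ by replacing the output of the chosen convolution with the constant image $U(x')$. It may still depend on the input through skipped connections, but it has fewer convolutions. We claim that for $x$ in the cell of $x'$,
$$\big\|\big(X(x)-X^{x'}(x)\big)\big|_B\big\|_{\rm op}\lesssim\sigma.\tag{7}$$

Call two images *$\tau$-close* on $F\subseteq E$ if their difference on $F$ has operator norm at most $\tau$, and corresponding pairs of pixels of $F$ have Bures distance at most $\tau/\sqrt k$. By (5) and (6), $U(x)$ and $U(x')$ are $C\sigma$-close on $E$. The operations act on closeness as follows.

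- A convolution with a filter $P'$ turns $\tau$-closeness on $F+P'$ into $\tau$-closeness on $F$. Indeed, both squared quantities are bounded by averages over the shifts in $P'$.
- Direct sums and scalars multiply $\tau$ by a constant.
- An activation multiplies $\tau$ by at most $C\sqrt{\ln n}$. This follows from Lemma 3, since $|E|\le Ck$ and all the norms are at most $n^C\sigma/\sqrt k$.

The images that do not depend on $U$ coincide in the two networks. By induction on $t$, the results of the $t$-th operation are $\tau$-close, with $\tau\lesssim\sigma$, on the pixels within distance $(L-t)q$ of $B$. This proves (7).

### B.4 Conclusion

Let $T=\{X(x)A:x\in\mathcal B_r\}$. The inductive hypothesis, with a larger $\kappa$, applies to each $X^{x'}$. By Sudakov's inequality, $\{X^{x'}(x)A:x\in\mathcal B_r\}$ has a $\sigma$-net whose size has logarithm $\lesssim r^2/\sigma^2$. Since $\|A\|_F=1$, (7) gives $\|X(x)A-X^{x'}(x)A\|\lesssim\sigma$ on the cell of $x'$.

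Taking the union of these nets over the cells, we find $\lambda\lesssim1$ such that
$$\ln N(T,\lambda\sigma)\lesssim r^2/\sigma^2\qquad\text{for } r/n\le\sigma\le r.$$
We may assume that $\lambda r$ exceeds the diameter of $T$. For $s\le\lambda r/n$ we use the volume bound $\ln N(T,s)\le n\ln(1+Cr/s)$, which holds because $X$ is Lipschitz. Both parts of Dudley's integral are $\lesssim r$, so $\mathcal W(T)\lesssim r$. ∎

## C Proof of Corollary 1

Let $U$ be the input of a pooling layer other than the last, with windows of $w_1$ pixels, and assume inductively that $U$ is a local network. We check that $X^0_Q=w_1^{-1/2}\sum_{\alpha\in Q}U_\alpha$ is a stem on the torus of the windows.

It is $C$-Lipschitz. Its range is bounded by the hypothesis on the filters. Each of its pixels has width $\lesssim r$, by Theorem 3 applied to the unit vector $w_1^{-1/2}\mathbf 1_Q$. By homogeneity, the following layers, multiplied by $\sqrt{w_1}$, form a local network on this stem.

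Let $X$ be the last activation before the last pooling, rescaled in this way. Let $w_*$ be the size of the last window, and define $A$ as in (1). Then
$$\|\Phi(x)-\Phi(y)\|\le\frac{C\,\|(X(x)-X(y))A\|}{\sqrt{nw_*}}\le\frac{C'\|x-y\|_2}{\sqrt n},\qquad\|A\|_F^2\le\frac{nw_*}w .$$
Theorem 3 gives $\mathcal W(\Phi(\mathcal B_r))\lesssim r/\sqrt w$.

The bound $\|\Phi(0)\|\le C$ and Lemma 1(b) hold with the same proofs. The last step of Section 3.1 and the attacks for $p\ge2$ use nothing else. ∎

## D Lemmas

### D.1 Proof of Lemma 1

(a) Apart from its bias coordinate, the pooled image divided by $\sqrt{|I|/w}$ is a constant multiple of $Y$. Convolutions are isometries, and direct sums add squared norms and squared distances. The activation preserves norms and multiplies distances by a factor between $1/\sqrt2$ and 1, the lower bound coming from its component of degree one.

The last inequality follows from $\|A\|_{\rm op}\le\sqrt w$. At $x=0$, every pixel of every layer has bounded norm.

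(b) Let $\mathcal L$ be the summand of $\Phi$ obtained by dropping the biases and the skipped branches and keeping the component of degree one in each activation. Fix one offset in each filter. The corresponding component of $\mathcal Lx$ lists, for each channel, the averages of $x$ over the sets of a partition of $I$ into sets of $w$ pixels.

Hence $\mathcal L^*\mathcal L$ equals $b^2/n$ times an average of orthogonal projections, each onto the images that are constant on the sets of such a partition. Each of these projections fixes $\mathbf 1$ and has diagonal entries $1/w$.

(c) Dropping the biases and the skipped branches gives $\|X_\alpha\|^2\ge c\,\mathbb E\|x_{\alpha+\gamma_1+\dots+\gamma_l}\|^2$, where the $\gamma_j$ are independent and uniform in the $l$ filters used to compute $X$.

Fix $\gamma\in P$ and an orthant that contains it. With probability at least $(3l)^{-Dl}$, every offset other than that of $P$ lies in this orthant and has sup norm at most $1/l$ times the radius of its own filter. On this event, one value of the offset of $P$ makes the sum equal to $\gamma$. So the sum equals $\gamma$ with probability at least $c/k$. ∎

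### D.2 Proof of Lemma 2

For each block with $A_B\ne0$ and each radius $r'=2^{-j}r\ge r/n$, let
$$Z_{B,r'}=\frac1{r'\|A_B\|_F}\,\sup_{x\in\mathcal B_{r'}}G\cdot\big(X(x)-X(x_0)\big)A_B\ \ge0 .$$
Its mean is $\lesssim1$, and it is a supremum over vectors of norm at most $C$. There are $O(n\ln n)$ such variables, so $\Lambda=2\max Z_{B,r'}$ has mean $\lesssim1$ by concentration.

Now write $A=\sum_BA_B$. In the term of $B$ we may replace $v$ with $v|_{B^+}$. The smallest radius $r'\ge\|v|_{B^+}\|_2$ in our list is at most $2(\|v|_{B^+}\|_2+r/n)$, and the claim follows. ∎

### D.3 Proof of Lemma 3

Put $\nu_\alpha=\|U_\alpha\|$. The hypothesis gives $|\nu_\alpha-\|U'_\alpha\||\le\eta$. The pixels with $\nu_\alpha\le2\eta$ contribute at most $5\eta\sqrt{|E|}$, and we discard them.

We rescale each remaining $U'_\alpha$ to have norm $\nu_\alpha$. This changes $U'$ and $\varphi(U')$ by at most $\eta\sqrt{|E|}$ in operator norm, and the Bures distances stay below $3\eta$.

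Split the pixels into $O(\ln(2+R/\eta))$ classes, in each of which the $\nu_\alpha$ agree within a factor 2. The squared operator norm is subadditive over the classes. After separating positive and negative parts, it suffices to bound $\|(\varphi(U)-\varphi(U'))z\|$ for a unit vector $z\ge0$ supported on one class.

Let $u_\alpha=U_\alpha/\nu_\alpha$ and $u'_\alpha=U'_\alpha/\nu_\alpha$. Then
$$\|(\varphi(U)-\varphi(U'))z\|^2=\sum_{\alpha,\beta}z_\alpha z_\beta\nu_\alpha\nu_\beta\left[\Psi(u_\alpha\!\cdot u_\beta)+\Psi(u'_\alpha\!\cdot u'_\beta)-\Psi(u_\alpha\!\cdot u'_\beta)-\Psi(u'_\alpha\!\cdot u_\beta)\right].\tag{8}$$
Let $\Gamma$ and $\Xi$ be the Gram matrices of the vectors $(u_\alpha+u'_\alpha)/2$ and $(u_\alpha-u'_\alpha)/2$, so that $\Gamma_{\alpha\alpha}+\Xi_{\alpha\alpha}=1$. The first two arguments of $\Psi$ in (8) have mean $\Gamma_{\alpha\beta}+\Xi_{\alpha\beta}$, and the last two have mean $\Gamma_{\alpha\beta}-\Xi_{\alpha\beta}$.

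Write the first two arguments as $\cos\theta$ and $\cos\theta'$. By the convexity of $\Psi$, the bracket in (8) is at most
$$2\Psi(\Gamma_{\alpha\beta}+\Xi_{\alpha\beta})-2\Psi(\Gamma_{\alpha\beta}-\Xi_{\alpha\beta})+\tfrac12\big(\Psi'(\cos\theta)-\Psi'(\cos\theta')\big)(\cos\theta-\cos\theta').$$
The last term is at most $(\theta-\theta')^2/2\pi$. Apply the triangle inequality for angles to pairs that attain the Bures distance. This gives $|\theta-\theta'|\le C\eta/\min(\nu_\alpha,\nu_\beta)$. So the last term contributes at most $C\eta^2\|z\|_1^2\le C\eta^2|E|$ to (8).

For the other terms, the binomial expansion gives
$$\Psi(\Gamma_{\alpha\beta}+\Xi_{\alpha\beta})-\Psi(\Gamma_{\alpha\beta}-\Xi_{\alpha\beta})=\Xi_{\alpha\beta}\,\Theta_{\alpha\beta},\qquad\Theta_{\alpha\beta}=2\sum_ja_j\sum_{i\text{ odd}}\binom ji\,\Gamma_{\alpha\beta}^{\,j-i}\;\Xi_{\alpha\beta}^{\,i-1}.$$
The matrix $\Theta$ is positive semidefinite by the Schur product theorem. Its diagonal entries are at most 2, because $\Psi'\le1$. Writing $\Theta_{\alpha\beta}=\sum_if_{i\alpha}f_{i\beta}$, we get
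$$\sum_{\alpha,\beta}z_\alpha z_\beta\nu_\alpha\nu_\beta\,\Xi_{\alpha\beta}\Theta_{\alpha\beta}=\frac14\sum_i\Big\|\sum_\alpha z_\alpha f_{i\alpha}(U_\alpha-U'_\alpha)\Big\|^2\le\frac12\|U-U'\|_{\rm op}^2 .$$
Hence (8) is at most $\|U-U'\|_{\rm op}^2+C\eta^2|E|$. ∎

### D.4 Proof of Lemma 4

By scaling we take $r=1$. We first treat linear maps $T=(T^1,T^2)$ and unit vectors $v$.

For a density matrix $\varrho$ on $\mathbb R^d$, let $T[\varrho]=(T^1\sqrt\varrho,\,T^2\sqrt\varrho)$, a pair of Hilbert–Schmidt operators. Its Gram matrix is linear in $\varrho$, and equals that of $Tv$ when $\varrho=vv^\top$. Let $S(\varrho)$ and $S(\varrho\|\varrho')$ denote the von Neumann entropy and the relative entropy. Then
$$d_{\rm Bu}(T[\varrho],T[\varrho'])^2\le\|\sqrt\varrho-\sqrt{\varrho'}\|_F^2\le S(\varrho\|\varrho').\tag{9}$$
The second inequality follows by expanding in the two eigenbases and using $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

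Suppose that $\varrho'$ maximizes $S$ on a convex set that contains $\varrho$, and let $\varrho_s=(1-s)\varrho'+s\varrho$. Then
$$S(\varrho')\ge S(\varrho_s)\ge(1-s)S(\varrho')+sS(\varrho)+sS(\varrho\|\varrho_s).$$
Using (9) and letting $s\to0$, we obtain
$$S(\varrho')-S(\varrho)\ge d_{\rm Bu}(T[\varrho],T[\varrho'])^2.\tag{10}$$

Every pair has the Gram matrix of a pair in $\mathbb R^2$. So the pairs of norm at most 1 have a $\sigma$-net $\mathcal Z$ for $d_{\rm Bu}$ with at most $(3/\sigma)^4$ elements.

We assign a record to $v$. Let $\mathcal K_0$ be the set of all density matrices. Given $\mathcal K_t$, let $\varrho_t$ be its element of maximum entropy. If $d_{\rm Bu}(T_i[\varrho_t],T_iv)\le3\sigma$ for every $i$, stop. Otherwise, record an index $i$ for which this fails and a point $\zeta\in\mathcal Z$ within distance $\sigma$ of $T_iv$, and put
$$\mathcal K_{t+1}=\{\varrho\in\mathcal K_t:\ d_{\rm Bu}(T_i[\varrho],\zeta)\le\sigma\}.$$
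This set is compact and convex, and it contains $vv^\top$.

By the triangle inequality, $d_{\rm Bu}(T_i[\varrho_{t+1}],T_i[\varrho_t])>\sigma$. By (10), each step lowers the entropy by at least $\sigma^2$, so there are at most $\sigma^{-2}\ln d$ steps. Each step records one of at most $M(3/\sigma)^4$ symbols. The record determines the final $\varrho_t$, so two vectors with the same record satisfy $d_{\rm Bu}(T_iv,T_iv')\le6\sigma$ for all $i$.

Now let $T_iv=u_i+A_iv$ be affine and $\|v\|\le1$. Choose a plane that contains both vectors of the pair $u_i$, and let $\Pi_i$ be the projection onto its orthogonal complement. The components of $A_iv$ in this plane are four linear functionals $f_{ij}(v)\in[-1,1]$. By subadditivity,
$$d_{\rm Bu}(T_iv,T_iv')^2\le d_{\rm Bu}(\Pi_iA_iv,\Pi_iA_iv')^2+\sum_{j=1}^4|f_{ij}(v)-f_{ij}(v')|^2 .$$
Moreover, $|f_{ij}(v)-f_{ij}(v')|$ is the Bures distance between the pairs $(1+f_{ij}(v),0)$ and $(1+f_{ij}(v'),0)$.

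These pairs and the pairs $\Pi_iA_iv$ are linear functions, of norm at most 2, of the unit vector $\big(v,\sqrt{1-\|v\|^2},1\big)/\sqrt2$. The linear case, applied to these $5M$ maps in dimension $d+2$, gives the claim. ∎
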